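# AN ALMOST TIGHT LOWER BOUND ON APPROXIMATION SCHEMES FOR SCHEDULING ON UNIFORM PROCESSORS, ASSUMING THE EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an iterated logarithm in the exponent, how the running time of an approximation scheme for the minimum makespan problem on uniform parallel processors must depend on the relative error $\varepsilon$. Assuming the exponential time hypothesis, no scheme runs in time $2^{o((1/\varepsilon)\log(1/\varepsilon)/\log^*(1/\varepsilon))}$ times a polynomial in the input length. The best published lower bound had exponent $(1/\varepsilon)^{1-\delta}$ for every fixed $\delta>0$. For comparison, we include a scheme with exponent $O((1/\varepsilon)\log(1/\varepsilon))$. The reduction stores a formula in the multiplicities of the jobs, and it reads them by forcing integer points onto a parabola.

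**Key words.** scheduling, approximation algorithms, exponential time hypothesis

## 1. Introduction

There are $n$ jobs of sizes $p_1,\dots,p_n$, and $m$ machines of speeds $s_1,\dots,s_m$. A machine finishes at a time equal to the total size of its jobs divided by its speed, and the latest finishing time is to be minimized. This is the problem $Q\|C_{\max}$. Hochbaum and Shmoys gave polynomial approximation schemes, first for identical machines [HS1] and then for arbitrary speeds [HS2]. They noted that the dependence on $1/\varepsilon$ makes their scheme impractical, and that it cannot be made polynomial unless $P=NP$. In this paper we ask how small that dependence can be.

Jansen [J1] obtained a running time of the form $2^{E(\varepsilon)}$ plus a polynomial, with $E(\varepsilon)=O(\varepsilon^{-2}\log^3(1/\varepsilon))$. The exponent was reduced to $O(\varepsilon^{-1}\log^4(1/\varepsilon))$ in [JKV], and to $O(\varepsilon^{-1}\log^3(1/\varepsilon)\log\log(1/\varepsilon))$ in [BBJMS]. For identical machines, [BDJR] achieved $O(\varepsilon^{-1}\log(1/\varepsilon)\log\log(1/\varepsilon))$. A recent preprint of Jansen [J2] improves the bounds for both problems.

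In the other direction, Chen, Jansen and Zhang [CJZ] showed that the exponential time hypothesis (ETH) rules out the exponent $(1/\varepsilon)^{1-\delta}$ for every fixed $\delta>0$, even on identical machines. This left open whether the exponent could be linear in $1/\varepsilon$, or even smaller.

We show that for uniform machines it cannot. *Unless ETH fails, no approximation scheme has exponent*
$$o\!\left(\frac1\varepsilon\cdot\frac{\log(1/\varepsilon)}{\log^*(1/\varepsilon)}\right).$$
Here $\log^*x$ is the number of logarithms needed to bring $x$ down to at most 1; logarithms are to base 2. For any fixed $\delta>0$, the bound holds even if all speeds lie within a factor $(1/\varepsilon)^\delta$ of one another. We also give a scheme with exponent $O((1/\varepsilon)\log(1/\varepsilon))$, so that only the factor $\log^*(1/\varepsilon)$ remains undecided. That scheme is included to make the comparison self-contained, and we claim no priority for it over [J2].

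The extra logarithm comes from the range of speeds. Machines of about the same speed can distinguish about $1/\varepsilon$ job sizes. There is room for about $\log(1/\varepsilon)$ scales before a job of the lowest scale fits into the permitted overflow of the fastest machine. Together these scales can express $N\approx(1/\varepsilon)\log(1/\varepsilon)$ sparse linear equations, but we can enforce them only in a rigid, gridlike pattern. Embedding an arbitrary formula in a fixed pattern ordinarily costs at least a logarithmic factor (see [M]), which would cancel the gain. We therefore put the wiring of the formula into the right-hand sides, which are job multiplicities and may be very large. To read them we need many variables that are forced to be either zero or very large. Our main step is to obtain each such variable from only $O(\log^*N)$ equations.

Several ingredients are borrowed. Describing a parabola by repeated folding goes back to Ben-Tal and Nemirovski [BN] and to Yarotsky [Y]. The recursion on digits of logarithmic length is modeled on fast multiplication [SS]. Addresses written in several digits appear in [CJZ], and the convexity argument that we apply to them is in the spirit of Behrend [Beh]. Tight lower bounds for integer programs with few rows and *dense* columns are known [KPW], but the columns available to us are sparse and have a fixed pattern.

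## 2. A framework for lower bounds on approximation schemes

As in [HS2], we fix the deadline at 1 and view the machines as bins and the jobs as pieces. A packing is *truly feasible* if bin $i$ receives total size at most $s_i$ for every $i$. It is *$\varepsilon$-relaxed* if bin $i$ receives at most $(1+\varepsilon)s_i$. An algorithm with relative error $\varepsilon$ distinguishes instances with a truly feasible packing from those with no $\varepsilon$-relaxed packing.

THEOREM 1. *For every integer $d\ge2$ there is a constant $C\ge 4$ with the following property. Let $k$ be a power of two, let $\Lambda\ge1$ be an integer with $C^\Lambda\le k$, and let $\varepsilon=1/(Ck^d\log^*k)$. From a 3-CNF formula with at most $k^d\Lambda$ clauses one can construct, in time $2^{O(k\log k)}$, a list of pieces and bins such that:*

1. *if the formula is satisfiable, there is a truly feasible packing;*
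2. *otherwise, there is no $\varepsilon$-relaxed packing;*
3. *the bin sizes lie within a factor $C^\Lambda$ of one another.*

ETH implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [IPZ]. We write $|I|$ for the input length, with every job and machine listed separately.

COROLLARY 1. *Fix $0<\delta<1$. Unless ETH fails, no algorithm takes an instance $I$ of $Q\|C_{\max}$ and a number $\varepsilon>0$, and returns a schedule with relative error at most $\varepsilon$ in time*
$$2^{\,o((1/\varepsilon)\log(1/\varepsilon)/\log^*(1/\varepsilon))}\cdot|I|^{O((1/\varepsilon)^{1-\delta})}.$$
*This holds even for instances whose speeds lie within a factor $(1/\varepsilon)^\delta$.*

*Proof.* Fix $d>1/\delta$. Given a formula with $N$ clauses, put $\Lambda=\lfloor\log_Ck\rfloor$, where $k$ is the least power of two with $k^d\Lambda\ge N$. Then $N=\Theta(k^d\log k)$. Apply Theorem 1. The speeds lie within a factor $k\le(1/\varepsilon)^\delta$, and
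$$(1/\varepsilon)\log(1/\varepsilon)/\log^*(1/\varepsilon)=\Theta(N).$$
The logarithm of the second factor in the running time is $O(k\log k\,(k^d\log^*k)^{1-\delta})=o(N)$. The formula would therefore be decided in time $2^{o(N)}$. ∎

The proof of Theorem 1 passes through an intermediate problem. Write $[k]=\{0,\dots,k-1\}$. A *grid* is a product of such sets, and its points are *sites*. Two sites are adjacent if they differ by 1 in one coordinate and agree in the others.

A *grid program* is a system of linear equations and inequalities in integer variables, with integer coefficients. Each constraint is placed at a site, and each variable occurs at one site or at two adjacent sites. The *load* is the maximum, over the sites, of the sum of the absolute values of all coefficients placed there. Constant terms do not count toward the load. The program has *magnitude* $U$ if its constant terms lie in $[-U,U]$ and, when it is feasible, so does some solution.

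Section 3 turns a formula into a grid program of constant load, and Section 4 turns that program into a packing problem. In both sections, constants may depend on $d$.

## 3. Expressing a formula as a grid program

Put $M=2^k$. A *switch* is a pair of nonnegative variables $\ell^+,\ell^-$ such that, in every solution, one is zero and the other is at least $M$. Its value is $z=1$ if $\ell^-=0$, and $z=0$ otherwise. For any constant $a$ with $0\le a\le M$, the constraints
$$0\le q\le\ell^+,\qquad 0\le a-q\le\ell^- \tag{1}$$
force $q=az$. A switch thus multiplies a bit by a long constant at constant load.

The obvious way to build a switch is to double a bit $k$ times, which takes $k$ sites. We shall instead fold one number $k$ times. If the number and its square are both known, every fold is forced to be exact, and every fold is then a switch. The problem becomes that of computing squares with few constraints.

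We *form* a quantity by adding variables and constraints that can always be satisfied and that force a new variable to equal it. A value can be copied along any path of sites by a chain of equations.

LEMMA 1. *Each of the following can be done with constant load on a path of $b$ sites.*

(a) *Given $x$ and an integer constant $a$ of $O(b)$ bits, form $ax$.*

(b) *Given a value $x_j$ at the $j$th site, form $\sum_jx_j$ or $\sum_j2^jx_j$.*

(c) *Given $v$, whose value has $O(b)$ bits, add a variable $u$ and constraints that imply $u\ge v^2$ and can be satisfied with $u=v^2$.*

*Proof.* Parts (a) and (b) use Horner's rule, with a constant number of steps at each site. For (c), take $R=O(b)$ with $|2v+1|<2^R$, and impose
$$t_R=2v+1,\qquad t_0=0,\qquad |t_{j+1}|\le t_j+2^j\quad(0\le j<R),$$
$$4u+4v+1=\sum_{j<R}(2^{j+1}t_j+4^j).$$
Squaring gives $t_{j+1}^2-t_j^2\le2^{j+1}t_j+4^j$. Summing over $j$ gives $(2v+1)^2\le4u+4v+1$, that is, $u\ge v^2$.

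For equality, define $t_j=|t_{j+1}|-2^j$ for $j=R-1,\dots,0$. By induction, $t_j$ is odd and $|t_j|<2^j$ for $j\ge1$. Hence $|t_1|=1$ and $t_0=0$, as required. ∎

Consider a square tile with a 0-1 variable at every site. Each row spells an integer in binary. The *square sum* of the tile is the sum of the squares of these integers. The next lemma passes from one tile size to an exponentially larger one.

LEMMA 2. *Let $b<B$ be powers of two with $B\le2^b$. Divide a $B\times B$ tile into $b\times b$ subtiles, and suppose that each subtile holds its own square sum. Then the square sum of the tile can be formed inside the tile, with load bounded by an absolute constant and with magnitude $2^{O(bB)}$.*

*Proof.* Put $g=B/b$, $\nu=4g$, $D=2^b$ and $T=256D^6$. Note that $g\le B\le D$. Cut each row into $g$ *segments* of $b$ sites, and let $y_{ri}<D$ be the integer spelled by segment $i$ of row $r$. The required square sum is $\sum_sc_sD^s$, where
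$$c_s=\sum_r\sum_{i+j=s}y_{ri}y_{rj}\qquad(0\le s\le2g-2).$$
The square sums of the subtiles add up to $E=\sum_{r,i}y_{ri}^2\le D^4$.

For $\alpha\in[\nu]$, let
$$f_{r\alpha}=\sum_iy_{ri}\cos(2\pi\alpha i/\nu),\qquad f'_{r\alpha}=\sum_iy_{ri}\sin(2\pi\alpha i/\nu).$$
Taking the real part of $(f_{r\alpha}+\sqrt{-1}\,f'_{r\alpha})^2$ gives $\sum_r(f_{r\alpha}^2-f_{r\alpha}'^2)=\sum_sc_s\cos(2\pi\alpha s/\nu)$. Since $2g-2<\nu/2$, Parseval's identity and the orthogonality of the cosines give
$$\sum_{r,\alpha}(f_{r\alpha}^2+f_{r\alpha}'^2)=\nu E,\qquad c_s=\sum_\alpha\lambda_{s\alpha}\sum_r(f_{r\alpha}^2-f_{r\alpha}'^2). \tag{2}$$
Here $\lambda_{0\alpha}=1/\nu$, and $\lambda_{s\alpha}=(2/\nu)\cos(2\pi\alpha s/\nu)$ for $s>0$.

To *round* a number in $[-1,1]$ will mean to multiply it by $T$ and take an integer in $[-T,T]$ within distance 1. Let $F_{r\alpha}$ and $F'_{r\alpha}$ be the linear forms obtained by rounding the coefficients of $f_{r\alpha}$ and $f'_{r\alpha}$. For each form, $|F-Tf|\le D^2$, and both $|F|$ and $|Tf|$ are at most $TD^2$. There are $2\nu B\le8D^2$ forms. The errors $|F^2-T^2f^2|$ therefore add up to at most $\eta=16TD^6$.

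Using Lemma 1(c), impose
$$u_{r\alpha}\ge F_{r\alpha}^2,\qquad u'_{r\alpha}\ge F_{r\alpha}'^2,\qquad \sum_{r,\alpha}(u_{r\alpha}+u'_{r\alpha})\le T^2\nu E+\eta. \tag{3}$$
By (2), the choice $u=F^2$ satisfies these constraints. In any solution, the excesses $u-F^2$ add up to at most $2\eta$, and so the errors $|u-T^2f^2|$ add up to at most $3\eta$.

Let $\Theta_s$ be the sum over $\alpha$ of the rounded $\lambda_{s\alpha}$ times $\sum_r(u_{r\alpha}-u'_{r\alpha})$. By (2),
$$|\Theta_s-T^3c_s|\le3\eta T+T^2\nu E\le52\,T^2D^6<T^3/4.$$
Consequently the constraint $|\Theta_s-T^3\tilde c_s|\le T^3/4$ holds for exactly one integer $\tilde c_s$, namely $c_s$. Finally, form $\sum_s\tilde c_sD^s$.

It remains to lay these constraints out. By Lemma 1, it suffices that each segment perform a constant number of the operations in that lemma and pass a constant number of values to neighboring segments. Call the $i$th segments of all the rows *strip $i$*. The subtiles make up a $g\times g$ array whose columns are the strips.

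Suppose that each strip holds $O(1)$ entries of a vector. We can multiply this vector by an $O(g)\times O(g)$ matrix of $O(b)$-bit constants as follows. Copy the entries along their strips. Let each subtile form $O(1)$ of the products, and add the products along the rows of the array. Send each sum to the diagonal subtile of its row. Each strip now holds $O(1)$ entries of the result.

The forms $F$ and $F'$ require the same matrix to be applied to $B$ different vectors. We do this with a single multiplication. Let $P=4TD^2$, which has $O(b)$ bits. In strip $i$, form $Y_i=\sum_ry_{ri}P^r$, with one Horner step per segment. Multiply $Y$ by the matrix. In the strip that receives the entry $Z_\alpha$ of the result, introduce one variable $F_{r\alpha}$ per segment, and require
$$|F_{r\alpha}|\le TD^2,\qquad\sum_rF_{r\alpha}P^r=Z_\alpha.$$
Representations with digits smaller than $P/2$ in absolute value are unique, so these variables take the intended values. The same applies to $F'$.

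Each segment now imposes $O(1)$ of the square constraints in (3). Sums over $r$ are taken along the strips. The value $E$ and the total in (3) are collected along a path through all the segments. The $\Theta_s$ require one more matrix multiplication, after which each strip holds at most two of the $\tilde c_s$. The final Horner sum runs along one row. The longest numbers are the packed ones, which have $O(bB)$ bits. ∎

LEMMA 3. *For some $h=O(\log^*k)$, there is a grid program on $[k]^2\times[h]$, of constant load and magnitude $2^{O(k\log k)}$, with a switch at every site of the last sheet $[k]^2\times\{h-1\}$. Every assignment of values to these switches occurs in a solution of that magnitude.*

*Proof.* Start from $k$, and repeatedly replace $B$ by the least power of two that is at least $\log B$. Read backward, this gives a sequence $1=b_0<\dots<b_{h-1}=k$ with $h=O(\log^*k)$ and $b_{h-2}\le2\log k$.

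Place a 0-1 variable at each site of sheet 0, and copy it through all the sheets. The square sum of a $1\times1$ tile is its bit. On sheet $t$, copy the square sums from sheet $t-1$ and apply Lemma 2 to each $b_t\times b_t$ tile. The last sheet then holds $\sum_rw_r^2$, where $w_r\in[M]$ is the integer spelled by row $r$.

Put $v_r=2w_r-(M-1)$. This ranges over the odd integers of absolute value less than $M$. By Lemma 1 we can form each $Mv_r$, and also
$$M\sum_rv_r^2=M\Big(4\sum_rw_r^2-4(M-1)\sum_rw_r+k(M-1)^2\Big).$$
In row $r$, set $t_{r,k}=Mv_r$ and $t_{r,0}=0$. At site $(r,j)$ impose
$$\ell^\pm_{rj}=t_{r,j}+M2^j\pm t_{r,j+1}\ge0.$$
Add the single constraint
$$\sum_r\sum_{j<k}(2^{j+1}t_{r,j}+M4^j)\le M\sum_rv_r^2. \tag{4}$$

As in Lemma 1, we have $t_{r,j+1}^2-t_{r,j}^2\le M(2^{j+1}t_{r,j}+M4^j)$. Summing over $r$ and $j$ gives the reverse of (4). Every one of these inequalities is therefore tight, which means that $|t_{r,j+1}|=t_{r,j}+M2^j$. It follows that each $t_{r,j+1}$ is an odd multiple of $M$. One of $\ell^+_{rj},\ell^-_{rj}$ is thus zero, and the other is at least $2M$.

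Conversely, choose any signs and define $t_{r,j+1}=\pm(t_{r,j}+M2^j)$, starting from $t_{r,0}=0$. Then $t_{r,k}/M$ is odd and smaller than $M$ in absolute value, so it equals $v_r$ for some choice of the bits. This yields a solution with the chosen switch values. ∎

To wire up the formula we use the classical factorization behind rearrangeable networks [Ben].

LEMMA 4. *A permutation of a product of $r$ finite sets is a composition of $2r-1$ permutations, each of which changes only one coordinate. The factors can be found in polynomial time.*

*Proof.* Let $\pi$ permute $X\times Y$. For each point $p$, join the $Y$-coordinate of $p$ to that of $\pi(p)$ in a bipartite multigraph. This graph is $|X|$-regular, so its edges can be properly colored by the elements of $X$. First move each point to the $X$-coordinate given by its color. Next correct its $Y$-coordinate, and then its $X$-coordinate. Apply induction to the middle step, separately for each element of $X$. ∎

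THEOREM 2. *Let $k\ge4$ be a power of two, and let $1\le\Lambda\le k$. From a 3-CNF formula with at most $k^d\Lambda$ clauses one can construct a grid program on $[k]^d\times[h]\times[\Lambda]$ that is feasible if and only if the formula is satisfiable. The program has constant load and magnitude $2^{O(k\log k)}$, and the construction takes time polynomial in $k$.*

*Proof.* By repeating clauses and literals, we may index the occurrences of literals by $\Pi=[k]^d\times[\Lambda]\times[3]$, with one clause for each point of $[k]^d\times[\Lambda]$. Choose a permutation $\pi$ of $\Pi$ whose cycles are the sets of occurrences of the individual variables. By Lemma 4, write $\pi=\pi_{2d+3}\circ\dots\circ\pi_1$.

Superimpose a constant number of copies of Lemma 3 on each plane spanned by the first two coordinates. This gives independent switches $z^i(p)$, for $p\in\Pi$ and $0\le i\le2d+3$, all in the last sheet. For each $i\ge1$, and each line of $\Pi$ in the direction changed by $\pi_i$, impose
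$$\sum_p2^{\iota(p)}z^i(p)=\sum_p2^{\iota(\pi_i(p))}z^{i-1}(p). \tag{5}$$
The sums run over the line, and $\iota(p)<k$ is the position of $p$ on it. Each term is formed by (1), and the terms are added along the line, so the load remains constant.

By the uniqueness of binary expansions, (5) says that $z^i(\pi_i(p))=z^{i-1}(p)$ for all $p$ on the line. Require also that $z^{2d+3}=z^0$. These constraints can be met exactly when $z^0$ is constant on the cycles of $\pi$, that is, when it describes a truth assignment. Finally, express each clause by one inequality at its own site. The bits needed in these last two steps are formed by (1) with $a=1$. ∎

## 4. Expressing a grid program as bin packing with variable bin sizes

Consider a program on $[k]^d\times[h]\times[\Lambda]$ of constant load. The last coordinate of a site is its *layer*, and the other coordinates make up its *address*. After adding slack variables and translating, we may assume that the program reads
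$$\sum_va_{ev}x_v=r_e\ \text{ for each equation }e,\qquad0\le x_v\le U.$$
This changes the magnitude by only a constant factor. Choose a constant integer $\gamma\ge1+\max_v\sum_e|a_{ev}|$, and put $\rho=4\gamma$.

The plan is to give each variable a group of bins that can be filled in exactly two ways. Its value is the number of bins filled in the second way, and each equation is enforced by the supply of one type of piece. The layers become scales of size. The address is recorded in the leading digits of a size, where it survives a relative error of $\varepsilon$.

The *home* of a variable is the coordinatewise smallest site at which it occurs. Give each equation a *color*, consisting of the parities of the coordinates of its site and its index among the equations there. Color the variables in the same way, using their homes. There are constantly many colors. Within any unit cube of the grid, a color identifies at most one equation or variable.

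Every piece will have a layer and an integer vector. The vector has the $d+1$ address coordinates, two coordinates $(\chi,0)$ and $(\chi,1)$ for each equation color $\chi$, one coordinate for each variable color, and one *mirror* coordinate. Entries not mentioned below are zero. There are two kinds of pieces.

*Tokens.* For an equation $e$ and $\beta,\mu\in\{0,1\}$, the token $(e,\beta,\mu)$ has the layer and address of $e$. It has 1 in coordinate $(\chi,\beta)$, where $\chi$ is the color of $e$, and $\mu$ in the mirror coordinate. For a variable $v$ and a *state* $\xi\in\{0,1\}$, let $L(v,\xi,\mu)$ be the list that contains $|a_{ev}|$ tokens $(e,\beta,\mu)$ for each $e$. Here $\beta=\xi$ if $a_{ev}>0$, and $\beta=1-\xi$ otherwise.

*Keys.* The key $(v,\xi)$ has the layer $t$ and the address of the home of $v$. It has 1 in the coordinate of the color of $v$. Give weight 1 to pieces of layer $t$ and weight $\rho$ to pieces of layer $t+1$. The entry of the key in coordinate $(\chi,\beta)$ is minus the weighted sum of that coordinate over $L(v,\xi,0)$.

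Number the coordinates $1,\dots,\kappa$. Let $Z_c$ be the side length of the grid if $c$ is an address coordinate, and let $Z_c=\gamma\rho$ otherwise. Then $Z_c$ bounds the absolute value of coordinate $c$ of every piece. Define
$$R_1=1,\qquad R_{c+1}=3\gamma\rho Z_cR_c,\qquad H=4R_{\kappa+1},\qquad\phi(z)=\sum_cz_cR_c.$$
Thus $H=O(k^dh)$. On the box $|z_c|\le\gamma\rho Z_c$, the map $\phi$ is injective and $|\phi|<H/8$. This box contains every sum of at most $\gamma$ piece vectors with weights 1 or $\rho$. A piece with layer $t$ and vector $z$ is given the size
$$\rho^t\,(H+\phi(z)).$$

For each $v$ and $\mu$ there are $U$ bins of type $(v,\mu)$. The *proper filling in state $\xi$* of such a bin consists of the key $(v,\xi)$ and the list $L(v,\xi,\mu)$. The size of the bin is the total size of this filling. It does not depend on $\xi$, because the coordinates $(\chi,\beta)$ cancel.

There are $U$ copies of every key. For each $e$, put
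$$n_e=U\sum_v|a_{ev}|,\qquad n'_e=r_e+U\sum_{v:\,a_{ev}<0}|a_{ev}|.$$
If $n'_e\notin[0,n_e]$, the program is infeasible, and we output one bin and a piece of twice its size. Otherwise we supply $n'_e$ copies of each of $(e,1,0)$ and $(e,0,1)$, and $n_e-n'_e$ copies of each of $(e,0,0)$ and $(e,1,1)$.

LEMMA 5. *The program is feasible if and only if the pieces can be packed so that every bin has a proper filling.*

*Proof.* Suppose that all fillings are proper, and let $x_v$ be the number of bins of type $(v,0)$ in state 1. The number of tokens $(e,1,0)$ used is
$$\sum_{a_{ev}>0}a_{ev}x_v+\sum_{a_{ev}<0}|a_{ev}|(U-x_v).$$
This equals $n'_e$ exactly when equation $e$ holds. Conversely, given a solution, put $x_v$ bins of type $(v,0)$ and $U-x_v$ bins of type $(v,1)$ in state 1, and all other bins in state 0. The same count shows that exactly the supplied pieces are used. ∎

Whether or not the program is feasible, consider the *reference filling* in which every bin of type $(v,\mu)$ is in state $\mu$. It uses each key $U$ times. For each $e$, it uses $2n_e$ tokens, of which $n_e$ have $\beta=1$ and $n_e$ have $\mu=1$. The supply has these same totals. Therefore the supply and the reference filling have the same total size, and the same number of pieces at each site.

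From now on, assume that
$$\varepsilon\le\frac1{\rho^2\max\{H,\rho^\Lambda\}}. \tag{6}$$

LEMMA 6. *In an $\varepsilon$-relaxed packing, every bin is exactly full and contains as many pieces of each layer as its proper fillings do.*

*Proof.* Consider a bin of size $s$ whose variable has its home in layer $t$, and put $\omega=\rho^t$. A proper filling has $q$ pieces of layer $t+1$ and $q'$ of layer $t$, where $q+q'\le\gamma$. We have
$$|s-(\rho q+q')\omega H|<\omega H/8,\qquad s\le\tfrac9{32}\rho^2\omega H,\qquad s\le\rho^\Lambda H.$$
By (6), the permitted overflow $\varepsilon s$ is less than both $\omega$ and $H/\rho$.

Define the *score* of the bin to be
$$(s-\text{total size packed})+\frac H\rho\,(\text{number of pieces packed}-q-q').$$
By comparison with the reference filling, the scores add up to zero. If the bin has more than $q+q'$ pieces, its score is at least $H/\rho-\varepsilon s>0$. Suppose, then, that it has at most $q+q'$ pieces.

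No piece of layer $t+2$ or higher fits, since its size exceeds $\frac78\rho^2\omega H$. Let there be $\hat q$ pieces of layer $t+1$ and $\hat q'$ of layer $t$. If $\hat q>q$, the bin overflows by more than $(\rho-\gamma-\frac14)\omega H>\omega$. Hence $\hat q\le q$.

If $(\hat q,\hat q')\ne(q,q')$, then $\rho\hat q+\hat q'\le\rho q+q'-1$. The pieces of lower layers have total size at most $\frac98\gamma\omega H/\rho=\frac9{32}\omega H$. The unused space is thus at least $(1-\frac14-\frac9{32})\omega H=\frac{15}{32}\omega H$, and the score is at least $\frac{15}{32}H-\frac14H>0$.

If $(\hat q,\hat q')=(q,q')$, there are no other pieces. The total size and $s$ are then both multiples of $\omega$, so there is no overflow, and the score is nonnegative.

All scores must therefore be zero. This occurs only in the last case, and only when the bin is exactly full. ∎

LEMMA 7. *In an $\varepsilon$-relaxed packing, every bin has a proper filling.*

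*Proof.* By Lemma 6 and the injectivity of $\phi$, the weighted sum of the piece vectors in each bin equals that of its proper fillings.

Fix an address coordinate. For a piece $j$, let $a_j$ be that coordinate and $t_j$ its layer. Let $a$ be the same coordinate of the home of the variable whose bin contains $j$. Consider
$$\sum_{\text{bins}}\ \sum_{j\text{ in the bin}}\rho^{t_j}(a_j-a)(a_j-a-1).$$
In each bin, the sums $\sum\rho^{t_j}$ and $\sum\rho^{t_j}a_j$ are the same as in the reference filling. So is the sum of $\rho^{t_j}a_j^2$ over all pieces. The displayed quantity thus has its reference value, which is zero. Its terms are nonnegative, and so $a_j\in\{a,a+1\}$ for every piece.

All pieces in a bin of type $(v,\mu)$ therefore come from the unit cube at the home of $v$, where colors are unambiguous. The variable-color coordinates show that the bin contains exactly one key, and that it is $(v,\xi)$ for some $\xi$. The coordinates $(\chi,\beta)$ sum to zero, so the tokens agree with $L(v,\xi,\mu)$ except possibly in their mirror bits. The mirror coordinate then shows that all these bits equal $\mu$. ∎

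The bin sizes lie between $\frac78H$ and $\frac98\gamma\rho^{\Lambda-1}H$. Together with Lemmas 5 and 7, this gives the following result.

THEOREM 3. *From a grid program on $[k]^d\times[h]\times[\Lambda]$ of constant load and magnitude $U$ one can construct, in time polynomial in $U$, $k$, $h$ and $\Lambda$, a list of pieces and bins whose bin sizes lie within a factor $\rho^\Lambda$. If the program is feasible, there is a truly feasible packing. Otherwise there is no $\varepsilon$-relaxed packing for any $\varepsilon$ satisfying* (6).

Since $H=O(k^d\log^*k)$, Theorems 2 and 3 prove Theorem 1 for a sufficiently large $C$.

## 5. A nearly matching relaxed decision procedure

We now give a procedure that either finds an $O(\varepsilon)$-relaxed packing or correctly reports that no truly feasible packing exists. The binary search of [HS2] turns this into an approximation scheme. We use splitting rules of the kind found in [JKV], [BDJR] and [J2], the support argument of [ES], and a variant of the halving method of [JR].

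Let $\varepsilon=1/K$, where $K\ge16$ is a power of two. We may assume that $m\le n$, that $s_1$ is the largest bin size, and that no piece is larger than $s_1$. Set aside the pieces smaller than $\varepsilon s_1/n$, which will be added to bin 1 at the end, and discard the bins below that size.

Call $a2^e$ a *standard size* if $a$ and $e$ are integers and $K\le a<2K$. Round every piece up to a standard size. Replace $s_i$ by the least standard size $s'_i\ge(1+\varepsilon)(1+16\varepsilon)s_i$. Let $\mathcal G$ be the set of standard sizes between $\varepsilon^2s_1/n$ and $s'_1$, so that $|\mathcal G|=O(K\log(nK))$.

Regard each bin as a *slot*. A *rule* replaces a slot of size $c\in\mathcal G$ by slots of sizes $a$ and $b$ with $a+b\le c$. Each of $a,b$ must be either zero, meaning no slot, or a member of $\mathcal G\cap[\varepsilon c/16,c)$. Let $A$ have one row for each size and one column for each rule, recording the change in the number of slots. Each column has $\ell_1$-norm at most 3. Let $r_c$ be the number of pieces of size $c$ minus the number of bins of size $c$. Any nonnegative integer $x$ with $Ax\ge r$ yields a packing into the rounded bins, by applying the rules in order of decreasing $c$.

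LEMMA 8. *If there is a truly feasible packing, then $Ax=r$ has a nonnegative integer solution.*

*Proof.* We merge the rounded pieces of each bin, which is to apply rules in reverse. Two sizes $a2^e$ and $a'2^e$ with $a\equiv a'\pmod2$ add up to a standard size. Merge such pairs as long as possible. The remaining sizes $q_1\le q_2\le\cdots$ include at most two for each $e$, and so $\sum_{i<j}q_i\le5q_j$.

Put $c_1=q_1$. Let $c_j$ be the least standard size that is at least $q_j+\max\{c_{j-1},\varepsilon q_j\}$. We claim that $c_j\le(1+16\varepsilon)\sum_{i\le j}q_i$. By induction, $c_{j-1}\le10q_j$, and hence $c_j\le c_{j-1}+(1+13\varepsilon)q_j$, which proves the claim.

In particular $c_j\le12q_j$, so splitting $c_j$ into $q_j$ and $\max\{c_{j-1},\varepsilon q_j\}$ is a rule. The last $c_j$ is at most the rounded bin size. Finally, rules with $b=0$ can shrink a slot to any smaller size in $\mathcal G$, or remove it. ∎

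For real $c>0$, define $Q(c)=\sum_{i:\,s'_i\ge c}s'_i/c$. The slots of size $c$ that ever appear are disjoint parts of bins of size at least $c$. Hence a solution uses each rule involving $c$ at most $Q(c)$ times.

Put $\Omega=97K|\mathcal G|^2$. At *level* $t\ge0$, call a size $c$ *dormant* if $2^t>Q(c)$, and *tracked* if $Q(\Omega c)<2^t\le Q(c)$. Since $Q$ is nonincreasing, the sizes tracked at one level lie within a factor $\Omega$ of one another. The rules involving them are therefore confined to at most $\nu$ rows, where $\nu=O(K\log\Omega)$ and $\nu\le|\mathcal G|$.

We also have $Q(c)\ge\max\{1,\Omega\,Q(\Omega c)\}$ for $c\in\mathcal G$. Each size is thus tracked on a nonempty interval of levels. The lowest of these, $\theta(c)$, is either 0 or satisfies $2^{\theta(c)}\le2Q(\Omega c)$.

We construct a layered graph. A node at level $t$ is an integer vector $v$, indexed by the tracked sizes, within $\ell_1$-distance $24\nu$ of the corresponding part of $r/2^t$. There is an arc from $v'$ at level $t+1$ to $v$ at level $t$ if
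$$v=2v'+A\xi\quad\text{on the sizes tracked at level }t$$
for some multiset $\xi$ of at most $8\nu$ rules. Each of these rules must involve a size tracked at level $t$ and no size dormant at level $t$. Entries of $v'$ at dormant sizes are read as zero. The initial node is the empty vector, at the first level at which all sizes are dormant. The final node is the tracked part of $r$ at level 0.

LEMMA 9. *If $Ax=r$ has a nonnegative integer solution, there is a path from the initial node to the final node.*

*Proof.* There are finitely many solutions, so we may choose $x$ to be a vertex of their convex hull. Distinct subsets of its support have distinct column sums, since otherwise $x$ would be the midpoint of two other solutions. If $\sigma$ rules in the support are confined to $\nu$ rows, then counting integer vectors of norm at most $3\sigma$ gives
$$2^\sigma\le\big(2e(3\sigma/\nu+1)\big)^\nu.$$
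Hence $\sigma\le8\nu$.

At level $t$, take the tracked part of $A\lfloor x/2^t\rfloor$. It is within $24\nu$ of $r/2^t$, so it is a node. For the arc into it, take the $t$th binary digits of $x$, restricted to the rules that involve a tracked size. Rules involving a dormant size have $\lfloor x/2^t\rfloor=0$, as the definition of the arcs requires. ∎

LEMMA 10. *Any path from the initial node to the final node yields an $O(\varepsilon)$-relaxed packing.*

*Proof.* Let $\xi_t$ label the arc into level $t$, and put $\hat x=\sum_t2^t\xi_t$. If $\theta(c)=0$, then $(A\hat x)_c=r_c$. Otherwise, the node at level $\theta(c)$ accounts for an error of at most $24\nu\,2^{\theta(c)}$ in row $c$, and so do all the lower levels together. Thus
$$|(A\hat x-r)_c|\le96|\mathcal G|\,Q(\Omega c).$$

For every $c$, give each bin with $s'_i\ge\Omega c$ an additional $\lceil96|\mathcal G|s'_i/(\Omega c)\rceil$ slots of size $c$. These slots cover every deficit, so $\hat x$ yields a packing. The extra space used in bin $i$ is at most $97|\mathcal G|^2s'_i/\Omega=\varepsilon s'_i$. ∎

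There are $O(\log(nK))$ levels, each with $2^{O(\nu)}$ nodes. The possible increments $A\xi$ can be listed by breadth-first search in an $\ell_1$-ball of radius $24\nu$. Moreover,
$$2^{O(\nu)}=(K\log n)^{O(K)}\le K^{O(K)}n^{O(1)},$$
as one sees by distinguishing whether or not $\log n\le K^2$. Rescaling $\varepsilon$ by a constant, we obtain the following theorem.

THEOREM 4. *For $0<\varepsilon\le\frac12$ and arbitrary speeds, a schedule for $Q\|C_{\max}$ with relative error at most $\varepsilon$ can be found deterministically in time $2^{O((1/\varepsilon)\log(1/\varepsilon))}\,|I|^{O(1)}$.*

## 6. Conclusions

Under ETH, the best exponent for uniform processors lies within a factor $O(\log^*(1/\varepsilon))$ of $(1/\varepsilon)\log(1/\varepsilon)$. The division of the bins into scales, introduced in [HS2] as an algorithmic device, thus reflects a real source of difficulty. In Theorem 1, each additional scale accommodates another $k^d$ clauses at the same accuracy. Our proof uses the speeds in an essential way, and it does not give the logarithmic factor for identical machines.

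We have not closed the remaining gap. The only loss in the reduction is the number $h$ of sheets in Lemma 3. A version of that lemma with a constant number of sheets would show that, under ETH, Theorem 4 is optimal up to the constant in the exponent.
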